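\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{The Critical Regularity for Unbiased Estimation of the Gradient of the Log-Likelihood in Elliptic Inverse Problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the gradient of the log marginal likelihood in a Bayesian inverse problem for $-\nabla\cdot(a\nabla p)=f$ on a cube, where the coefficient $a$ is continuous and cost is measured by the number of its point evaluations. Estimators that randomize over meshes can be unbiased, of finite variance and of finite expected cost only if the discretization converges fast enough. We determine how much regularity the problem itself requires. Suppose that $a$ has modulus of continuity $|\log r|^{-s}$. For $s>1/4$ we construct an estimator with all three properties, in every dimension and at every contrast. For $s<1/4$, in dimension at least two and for non-degenerate data, we prove that no such estimator exists. For $s\le1/4$ we also find the optimal convergence exponent among all randomized algorithms, biased or not: it is $2s$. The estimator solves a renormalization flow by a subcritical branching recursion. The lower bound hides the anisotropy of a laminate in a noisy branching random walk.
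\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, an unknown $u$ enters a partial differential equation whose solution is observed with noise \cite{stuart}. The model usually contains a further parameter $\theta$, such as the precision of the noise. One way to fit it is to integrate out $u$ and maximize the marginal likelihood $Z_\theta$ by a stochastic gradient method. For this one would like an estimator of $E_\theta=\nabla_\theta\log Z_\theta$, for the undiscretized model, such that
\begin{enumerate}
\item its mean is exactly $E_\theta$;
\item its variance is finite;
\item its expected cost is finite.
\end{enumerate}
Averaging independent copies, possibly in parallel, then gives a root mean square error $\epsilon$ at cost $\mathcal O(\epsilon^{-2})$.

Jasra, Law and Lu \cite{jll} obtained the first two properties by applying the randomization of \cite{mcl,rhee} twice to a multilevel sampler. Their main example is an elliptic equation whose coefficient is only assumed continuous, and they note that their estimator cannot in general have the third property too. Coupled Markov chains give all three when the discretization converges at a high enough algebraic rate \cite{heng}; see also \cite{agapiou}, and \cite{chada} for estimation of the maximizer. For the forward problem, \cite{li} obtains all three with $C^2$ coefficients and $d\le3$. Multilevel methods cover H\"older coefficients, with cost bounds that deteriorate as the regularity falls or the dimension grows \cite{teck}. Among mesh-free methods, \cite{sawhney} differentiates the coefficient and \cite{bally} treats H\"older coefficients in non-divergence form. Lower bounds are known for a fixed operator with an unknown source \cite{heinrich} and for independent conductances \cite{mourrat}. These works leave open whether the obstacle lies in the methods or in the problem.

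In this article we locate the obstacle. Let the coefficient have modulus of continuity $|\log r|^{-s}$.
\begin{itemize}
\item If $s>1/4$, the three properties can be had together in every dimension (Theorem \ref{thm:upper}).
\item If $s<1/4$, $d\ge2$ and the data are non-degenerate, every unbiased estimator has infinite variance or infinite expected cost at some coefficient (Theorem \ref{thm:lower}).
\item If $s\le1/4$, then $n$ evaluations give an error $n^{-2s+o(1)}$, and the exponent is optimal (Theorems \ref{thm:rate} and \ref{thm:lower}).
\end{itemize}
The first statement covers every H\"older exponent. It also goes well beyond the Dini condition $s>1$, which is the classical hypothesis for a bounded gradient, and beyond the square-Dini condition $s>1/2$.

Several tools are borrowed. The flow equation below is a quadratic instance of Polchinski's equation \cite{polchinski}; elimination of Fourier modes is used for upscaling in, e.g., \cite{hanasoge}. We use single-term randomization \cite{rhee}, medians of means \cite{nem}, randomly truncated series \cite{lyne}, and the Combes--Thomas and Rademacher--Menshov arguments. The lower bound draws on small-amplitude and reiterated homogenization \cite{tartar,allaire} and on electrical networks \cite{lp}. To our knowledge the product estimator, the recursion built on it and the adaptive testing bound are new.

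The remainder is organized as follows. Section \ref{sec:problem} gives the model and the measure of cost, Section \ref{sec:method} the estimator, and Section \ref{sec:theory} the theorems. The technical results are proved in Appendix \ref{app}.

\section{Problem Setting}\label{sec:problem}

\subsection{The Inverse Problem}

Let $D=(0,1)^d$, and let $\pi$ be a prior on a measurable space $\mathsf X$ from which one can sample. For $u\in\mathsf X$ let $p(\cdot;u)\in H_0^1(D)$ solve $-\nabla\cdot(a(\cdot;u)\nabla p)=f$, and set $\cG_i(u)=\int_Dg_i\,p(\cdot;u)$ for $1\le i\le M$. The functions $f,g_1,\dots,g_M$ are bounded and measurable. The data $y\in\bbR^M$ are $\cG(u)$ plus Gaussian noise of precision $\theta>0$. As in \cite{jll}, the target is
$$
E_\theta(a)=\frac{\pi(\gamma_\theta\varphi_\theta)}{\pi(\gamma_\theta)},\qquad
\gamma_\theta=\theta^{M/2}e^{-\theta|\cG-y|^2/2},\qquad
\varphi_\theta=\frac M{2\theta}-\frac12|\cG-y|^2 .
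$$
Fix $0<\underline a<\overline a$ and $C_\omega>0$, and put $\omega_s(r)=\{\log(e+1/r)\}^{-s}$. The class $\cA_s$ consists of the measurable $a:\overline D\times\mathsf X\to\bbR$ that satisfy the following.
\begin{itemize}
\item[\textbf{(A1)}] For all $x,x',u$: \ $\underline a\le a(x;u)\le\overline a$ and $|a(x;u)-a(x';u)|\le C_\omega\,\omega_s(|x-x'|)$.
\end{itemize}

\subsection{Algorithms and Cost}

Everything except $a$ is fixed and known. An \emph{algorithm} is a measurable randomized rule that evaluates $a$ at adaptively chosen points $(x,u)$, stops almost surely, and returns a number. Its \emph{cost} is the number of evaluations. A scalar or matrix depending on $a$, and possibly on a given $u$, is \emph{estimable} if some algorithm estimates it without bias, with second moment and expected cost bounded uniformly in $a\in\cA_s$ and $u$. Constants implied by $\lesssim$ depend only on the fixed quantities.

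\subsection{Example for the Lower Bound}

The hard coefficients will be $a(x;u)=1+u\phi(x)$, which is the affine model of \cite{jll} with one mode. Let $p_0,q_0\in H_0^1(D)$ solve $-\Delta p_0=f$ and $-\Delta q_0=\sum_i(\int g_ip_0-y_i)g_i$. The lower bound alone uses the next assumption.
\begin{itemize}
\item[\textbf{(A2)}] $d\ge2$, $\pi$ is uniform on $[-1,1]$, $\underline a<1<\overline a$, and $|\nabla p_0||\nabla q_0|$ is not identically zero.
\end{itemize}
If $f\ne0$ almost everywhere and some $g_i\neq0$, the last condition holds for almost every $y$.

\section{Methodology for Unbiased Estimation}\label{sec:method}

\subsection{High Level Approach}

This subsection is only motivation. A perturbation of height about $\omega_s(h)$ can vanish at every node of a mesh of width $h$. Meshes therefore give no algebraic rate on $\cA_s$, and we randomize over interactions between scales instead.

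The part of $a$ with frequencies between $2^N$ and $2^{2N}$ has amplitude $N^{-s}$. Its second-order effect on $\cG$ has size $N^{-2s}$ and depends on the directions in which it oscillates. If the oscillation is spread over all $N$ scales, it takes about $N$ evaluations to detect these directions. The product of variance and cost is then $N^{1-4s}$, which suggests the threshold. The main difficulty is to control all higher orders within the same budget. We do so by grouping the $N$ scales into $\sqrt N$ blocks, and treating interactions within a block separately from those between blocks.

\subsection{Details of the Approach}

\subsubsection{The Flow Equation}

Fix $u$. After dividing $a$ and $f$ by $\overline a$ we have $0<\lambda\le a\le1$. Extend $a$ evenly, and $f,g_i,p$ oddly, to the torus $\mathbb T=(\bbR/2\mathbb Z)^d$, whose distance we denote by $|z-z'|$. The fields $F_0=\nabla(-\Delta)^{-1}f$ and $F_i=\nabla(-\Delta)^{-1}g_i$ are known and H\"older continuous. Let $F$ be the matrix with these columns, and put
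$$
b=\begin{pmatrix}(a-1)I_d&F\\F^\intercal&0\end{pmatrix}.
$$
This symmetric matrix function acts on $L^2(\mathbb T;\bbR^d\times\bbR^{M+1})$, and
\begin{equation}\label{eq:mod}
|b(z)-b(z')|\lesssim l^{-s}(1+2^l|z-z'|)\qquad\text{for all }l\ge1 .
\end{equation}
Let $T$ be the orthogonal projection onto the fields $(\nabla v,0)$. If $0\le S\le T$, then $SbS$ involves only the block $(a-1)I_d$, so $\|(bS)^k\|\lesssim(1-\lambda)^{k-1}$. Thus $(1+bS)^{-1}$ is uniformly bounded. The same holds if $b$ is replaced by one of its values. The operators $G(S)=S(1+bS)^{-1}$ and $A(S)=(1+bS)^{-1}b$ are self-adjoint, and
\begin{equation}\label{eq:alg}
A=b-bGb,\qquad Gb=SA,\qquad G=S-SAS,\qquad(1+bS)^{-1}=1-AS .
\end{equation}
The weak form of the equation reads $G(T)(F_0,0)=(\nabla p,0)$. If $\iota_0,\dots,\iota_M$ are the constant unit fields in the last $M+1$ coordinates, it follows that
\begin{equation}\label{eq:obs}
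\cG_i(u)=-2^{-d}\ip{\iota_i}{A(T)\iota_0}.
\end{equation}

Let $\xi$ be the Fourier variable. Take a smooth real $\varkappa$ supported in $(1,2)$ with $\int_\bbR\varkappa(2^{-m})^2dm=1$. For real $l$ define
$$
Q_l=\varkappa(2^{-l}|\xi|)T,\quad T_l=\int_l^\infty Q_m^2\,dm,\quad G_l=G(T_l),\quad A_l=A(T_l),\quad\Gamma_l=Q_l(1+bT_l)^{-1}.
$$
The symbol of $T_l$ vanishes for $|\xi|\le2^l$ and equals that of $T$ for $|\xi|\ge2^{l+1}$. Hence $G_l$ and $\Gamma_l$ annihilate fields with spectrum in $\{|\xi|\le2^l\}$, and the range of $G_l$ has spectrum outside this ball. Differentiation gives $\partial_lG_l=-\Gamma_l^*\Gamma_l$, and $G_l\to G_\infty:=0$ strongly. Therefore
\begin{equation}\label{eq:flow}
G_l-G_{l'}=\int_l^{l'}\Gamma_m^*\Gamma_m\,dm,\qquad l\le l'\le\infty .
\end{equation}

\subsubsection{Tasks and Prices}

Put $\rho_l(z)=2^{ld}(1+2^l|z|)^{-d-1}$, so that $\rho_m*\rho_l\lesssim\rho_l$ for $m\ge l$. A \emph{bump at} $(l,x)$ is a real field $\psi$ with spectrum in $\{|\xi|\le2^{l+2}\}$ and $|\psi(z)|\le2^{ld}(1+2^l|z-x|)^{-2d-2}$. Let $l_0\ge9$ be a constant to be chosen. A \emph{task} asks for
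$$
H=\ip{(b-b(x))\psi}{(G_l-G_{l'})(b-b(x'))\psi'},
$$
where $l\ge l_0$ and $\psi,\psi'$ are bumps at $(l,x)$ and $(l,x')$. Each task has a \emph{tolerance} $\tau$, and there are two kinds:
$$
\text{long: }\ l'=\infty,\ \ \tau=\rho_l(x-x');\qquad\quad
\text{short: }\ l\le l'\le l+2\sqrt l,\ \ \tau=l^{-1/4}\rho_l(x-x').
$$

A \emph{procedure} is a randomized rule that may evaluate $b$ and call tasks. The expected number of evaluations plus calls must be at most one, and the choice of evaluations and calls must not depend on the answers to calls. Answers are \emph{admissible} if each is an independent draw from a law, depending on the task and on $b$, with mean $H$ and second moment at most $\tau^2$. A quantity $\mu=\mu(b)$ has \emph{price} $w$, a number independent of $b$, if some procedure has mean $\mu$ and second moment at most $w^2$ for every $b$ and all admissible answers. Vectors are treated componentwise.

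Procedures are built by three rules.
\begin{enumerate}
\item A rule whose expected count is at most $c$, where $c>1$, becomes a procedure if it is run with probability $1/c$ and its output is multiplied by $c$. In particular, a few preliminary evaluations change a price only by a constant factor.
\item If $\mu_t$ has price $w_t$, then $\int\mu_t\,\nu(dt)$ has price $\int w_t\,\nu(dt)$. One draws $t$ with probability proportional to $w_t\nu(dt)$ and reweights.
\item A product $\mu\mu'$ is estimated as in Lemma \ref{lem:prod}. Multiplying independent estimators gives the bound $ww'$. The lemma gives essentially $|\mu|w'+|\mu'|w$, still without bias.
\end{enumerate}

\subsection{Method}

Proposition \ref{prop:main} provides, for each task, a procedure whose price is at most $\tau/\sqrt2$ once $l_0$ is large. This leads to the following recursion.

\medskip\noindent\textbf{Algorithm 1} (answering a task).
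\begin{enumerate}
\item With probability $1/2$, return $0$.
\item Otherwise run the procedure for the task, answering each of its calls by an independent run of Algorithm 1. Return twice its output.
\end{enumerate}
This yields estimators for a fixed finite block of $A_{l_0}$. The observations $\cG(u)$, the likelihood and $E_\theta$ are then obtained from that block by randomly truncated series (Lemma \ref{lem:closure}).

\section{Theoretical Results}\label{sec:theory}

We start with the estimate that closes the recursion. It is proved in Appendix \ref{app:main}.

\begin{prop}\label{prop:main}
Assume (A1) with $1/4<s\le1$. The following hold with constants independent of $l_0$.
\begin{enumerate}
\item[(i)] If $m\ge l\ge l_0$ and $\zeta,\psi$ are bumps at $(m,z)$ and $(l,x)$, then $\ip\zeta{A_m\psi}$ has price $\lesssim\rho_l(z-x)$.
\item[(ii)] Every task satisfies $|H|\lesssim l^{1/4-2s}\tau$ and has price $\lesssim l^{1/4-s}(\log l)^{3/2}\tau$.
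\end{enumerate}
\end{prop}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $s>1/4$. There is an algorithm $\hat E$ such that $\bbE[\hat E]=E_\theta(a)$ for all $a\in\cA_s$, and
$$
\sup_{a\in\cA_s}\big\{\mathrm{Var}(\hat E)+\bbE[\mathrm{cost}(\hat E)]\big\}<\infty .
$$
\end{theorem}

\begin{proof}
The classes are nested, so we may take $s\le1$. Fix $l_0$ so large that every task has $|H|\le\tau$ and price $\tau/\sqrt2$. In Algorithm 1 the tree of calls does not depend on the answers, and its $k$th generation has expected size at most $2^{-k}$. The tree is thus finite almost surely, and the expected number of evaluations is at most one.

Let $\hat H_k$ be the output when the calls of generation $k$ are answered by their exact values. Exact answers are admissible, so induction on $k$ gives $\bbE\hat H_k=H$ and $\bbE\hat H_k^2\le\tau^2$. Almost surely, $\hat H_k$ equals the actual output for all large $k$. By uniform integrability and Fatou's lemma, Algorithm 1 gives admissible answers. Every quantity with a finite price is therefore estimable.

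Let $\Pi$ project onto the finite-dimensional space of fields with spectrum in $\{|\xi|\le2^{l_0+1}\}$. Each such field is a multiple of a bump at $(l_0,0)$, so $A^\circ=\Pi A_{l_0}\Pi$ is estimable by Proposition \ref{prop:main}(i). Put $S=T-T_{l_0}=\Pi S\Pi$. The resolvent identities $A_{l_0}-A(T)=A_{l_0}SA(T)=A(T)SA_{l_0}$ give
$$
(1+A^\circ S)^{-1}=1-\Pi A(T)S,\qquad\Pi A(T)\Pi=(1+A^\circ S)^{-1}A^\circ .
$$
The first formula bounds the inverse uniformly. By the second, \eqref{eq:obs} and Lemma \ref{lem:closure}, $\cG(u)$ is estimable. The same lemma covers $\gamma_\theta(u)$, $\varphi_\theta(u)$, $\pi(\gamma_\theta)$ and $\pi(\gamma_\theta\varphi_\theta)$. Since $\cG$ is uniformly bounded, $\pi(\gamma_\theta)$ is bounded away from zero, and the lemma also covers the ratio.
\end{proof}

The same proof applies to the posterior expectation of any bounded function of $u$. Below the threshold, we extrapolate from smoother coefficients.

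\begin{theorem}\label{thm:rate}
Let $d\ge1$, $0<s\le1/4$ and $\varepsilon>0$. There are $C<\infty$ and algorithms $\hat E_n$ of expected cost at most $n$ such that
$$
\sup_{a\in\cA_s}\bbE\big[|\hat E_n-E_\theta(a)|^2\big]^{1/2}\le Cn^{-2s+\varepsilon}.
$$
\end{theorem}

\begin{proof}
Fix $s'>1/4$ and an integer $R$ with $R^s\ge4$. Constants may depend on both. Let $a_j$ be the piecewise multilinear interpolant of $a$ in $x$ on the grid of width $2^{-R^j}$. Then $c_j=a_{j+1}-a_j$ has supremum $\lesssim R^{-js}$ and Lipschitz constant $\lesssim R^{-js}2^{R^{j+1}}$. Put
$$
a^t=a_{j_0}+\sum_{j=j_0}^{j_1}t^jc_j,\qquad t_0=R^{s-s'},\qquad t_1=R^s/2,
$$
where $j_1=\mathcal O(\log n)$ is such that $\|a^1-a\|_\infty\le1/n$. One value of $a^t$ costs $\mathcal O(\log n)$ values of $a$.

For complex $|t|\le t_1$ we have $\|a^t-a\|_\infty\lesssim2^{-j_0}$. Read $|\cG-y|^2$ as a sum of squares. For a large fixed $j_0$, the Neumann series for $\cG$ about $a$ converges and $\pi(\gamma_\theta)$ stays away from zero. So $t\mapsto E_\theta(a^t)$ is holomorphic and uniformly bounded on this disc, and $|E_\theta(a^1)-E_\theta(a)|\lesssim1/n$.

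For real $|t|\le t_0$, the modulus of continuity of $a^t$ at distance $r$ is
$$
\lesssim r+\sum_jR^{-js'}\min\{1,2^{R^{j+1}}r\}\lesssim\omega_{s'}(r),
$$
as one sees by splitting the sum at $2^{R^{j+1}}=r^{-1/2}$. Theorem \ref{thm:upper} therefore applies to $a^t$, uniformly in $t$ and $j_1$.

Average $m$ copies of that estimator at each of $k+1$ equally spaced nodes spanning $[-t_0,t_0]$, and evaluate the interpolating polynomial at $t=1$. By Hermite's formula the interpolation error is $\lesssim\{2/(t_1-t_0)\}^k\le(8R^{-s})^k$. The absolute values of the Lagrange weights sum to at most
$$
\sum_{i=0}^k\frac{2^k}{(2t_0/k)^k\,i!\,(k-i)!}\le(8/t_0)^k .
$$
The total error is thus $\lesssim n^{-1}+(8R^{-s})^k(1+R^{s'k}m^{-1/2})$. Take $k=\lfloor\log m/(2s'\log R)\rfloor$, with $m$ a small multiple of $n/\log^2n$. The expected cost is then at most $n$, and the error is $\lesssim m^{-(s-\log8/\log R)/(2s')}$. It remains to choose $s'$ close to $1/4$ and $R$ large.
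\end{proof}

The last theorem shows that neither the threshold nor the exponent can be improved.

\begin{theorem}\label{thm:lower}
Assume (A2) and let $0<s\le1/4$.
\begin{enumerate}
\item[(i)] For every sequence of algorithms $\hat E_n$ there is a coefficient $a=1+u\phi\in\cA_s$ with
$$
\limsup_{n\to\infty}\bbP\Big(\mathrm{cost}(\hat E_n)>n\ \text{ or }\ |\hat E_n-E_\theta(a)|>(n\log^7n)^{-2s}\Big)>0 .
$$
\item[(ii)] If $s<1/4$, any algorithm that is unbiased at all coefficients $1+u\phi\in\cA_s$ has infinite variance or infinite expected cost at one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $E[\phi]=E_\theta(1+u\phi)$. For even $N$ and a sign $\sigma$, Appendix \ref{app:tree} defines a Gaussian field $Y$ on the leaves of a tree of depth $N$. Appendix \ref{app:lam} turns it into a function $\Psi$ with $|\Psi|\le1$ and Lipschitz constant at most $N^{4(N+2)}$. Each value of $\Psi$ is determined by one known leaf. Take $\chi,\eta,\Lambda_i,R_i$ from Lemma \ref{lem:lam}, and put $\delta_N=(N\log^2N)^{-s}$. The function $\delta_N\chi\Psi$ has modulus $\lesssim\delta_N(N\log N)^s\omega_s=(\log N)^{-s}\omega_s$.

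Let $(\sigma_j,Y_j)$ be independent, with $\sigma_j$ a uniform sign and $Y_j$ of depth $N_j$. Put $\phi=\sum_j\delta_{N_j}\chi\Psi_j$, and let $\phi_{<j}$ be the sum of the terms before the $j$th. Its Lipschitz constant has a deterministic bound depending only on $N_1,\dots,N_{j-1}$. Also, $E[\cdot]$ is Lipschitz in the supremum norm near zero. By Lemma \ref{lem:lam} we can choose the $N_j$ recursively, growing so fast that $\sum_j\delta_{N_j}\le\eta$, that $1+u\phi\in\cA_s$ always, and that
$$
\delta_{N_j}^{-2}\big(E[\phi]-E[\phi_{<j}]\big)=U_j+o(1),\qquad U_j:=\sum_{i=0,1}\Lambda_i(\phi_{<j})R_i(Y_j),
$$
uniformly as $j\to\infty$. By that lemma and independence, $|U_j|\le C$ and
\begin{equation}\label{eq:gap}
\liminf_j\big|\bbE[U_j\mid\sigma_j=-1]-\bbE[U_j\mid\sigma_j=1]\big|>0 .
\end{equation}

Suppose that the probability in (i) tends to zero for every $\phi$. Then so does its average over $\phi$. Let $n_j=\lfloor N_j/\log^4N_j\rfloor$, and let $\hat U_j$ be $\delta_{N_j}^{-2}(\hat E_{n_j}-E[\phi_{<j}])$ clipped to $[-C,C]$. Set $\hat U_j=0$ if the algorithm asks for more than $n_j$ values. Since $(n_j\log^7n_j)^{-2s}=o(\delta_{N_j}^2)$, we have $\bbE|\hat U_j-U_j|\to0$, so \eqref{eq:gap} holds for $\hat U_j$. But given $(Y_i)_{i\ne j}$, the bounded variable $\hat U_j$ is computed from at most $n_j$ leaves of $Y_j$. As $n_j\log^3N_j/N_j\to0$, this contradicts Lemma \ref{lem:tree}.

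(ii) Otherwise, let $\hat E_n$ average $\lfloor n/\log n\rfloor$ copies. For each $\phi$, Markov's inequality gives $\bbP(\mathrm{cost}>n)\to0$, and the root mean square error is $\mathcal O((\log n/n)^{1/2})$. Since $2s<1/2$, this contradicts (i).
\end{proof}

Thus accuracy $\epsilon$ costs $\mathcal O(\epsilon^{-2})$ for $s>1/4$. For $s\le1/4$, under (A2), the optimal exponent of $1/\epsilon$ in the cost is $1/(2s)$. Whether $E_\theta$ is estimable at $s=1/4$ exactly is not decided here. The upper bounds use reflection and are proved for the cube, whereas the proof of the lower bound works in any bounded domain. Finally, we count evaluations of $a$ in exact arithmetic. The constants are large, and no claim is made about bit complexity or practical efficiency.

\appendix
\section{Proofs}\label{app}

\subsection{Operations on Estimators}

\begin{lem}\label{lem:closure}
Estimable quantities are closed under sums, products, exponentials of scalars and integration against $\pi$. If $B$ is estimable and $B^{-1}$ is uniformly bounded, then $B^{-1}$ is estimable.
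\end{lem}

\begin{proof}
For sums and products use independent estimators, and for integrals draw $u\sim\pi$ first. For $e^\mu$, draw $k$ from the Poisson law of mean one and return $e$ times the product of $k$ independent estimators of $\mu$.

For the inverse, choose $c>0$ so that $B'=1-cB^\intercal B$ has norm uniformly less than one. Then $B^{-1}=c\sum_k(B')^kB^\intercal$. Averaging a fixed number of copies gives an unbiased $\hat B'$ with $\bbE\|\hat B'\|^2\le\varrho^2<1$. Draw $k$ with probability $(1-\varrho)\varrho^k$, and divide the product of $k$ independent copies of $\hat B'$ by this probability. The result has mean $\sum_k(B')^k$ and second moment at most $(1-\varrho)^{-2}$.
\end{proof}

\begin{lem}\label{lem:prod}
Let scalars $\mu,\mu'$ have prices $w,w'$, and let $N\ge2$. Some procedure has mean $\mu\mu'$ and second moment
$$
\lesssim(\log N)^3\big(|\mu|w'+|\mu'|w+N^{-2}ww'\big)^2 .
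$$
\end{lem}

\begin{proof}
By scaling, $w=w'=1$, so $|\mu|,|\mu'|\le1$. Let $J=\lceil4\log_2N\rceil$. For $0\le j<J$, take the median of $12J+1$ independent averages of $2^j$ estimates of $\mu$. Consider the interval of radius $2^{1-j/2}$ about this median, and let $\hat\mu_j$ be its point nearest to zero, clipped to $[-1,1]$. By the Chebyshev and Hoeffding inequalities, the interval contains $\mu$ with probability at least $1-4^{-J}$. In that case $|\hat\mu_j|\le|\mu|$ and $|\hat\mu_j-\mu|\le2^{2-j/2}$.

Define $\hat\mu'_j$ in the same way. Put $\Xi_j=\hat\mu_j\hat\mu_j'$ and $\Xi_{-1}=0$. Let $\Xi_J$ be the product of independent plain averages of $2^J$ estimates of $\mu$ and of $\mu'$. Then $\bbE\Xi_J=\mu\mu'$, and
$$
\bbE(\Xi_j-\mu\mu')^2\lesssim2^{-j}\{(|\mu|+|\mu'|)^2+2^{-J}\},\qquad-1\le j\le J .
$$
Return $(\Xi_j-\Xi_{j-1})/p_j$ with probability $p_j=c2^{-j}J^{-2}$, for $0\le j\le J$, and return zero otherwise. The mean telescopes to $\mu\mu'$. The second moment is $\sum_j\bbE(\Xi_j-\Xi_{j-1})^2/p_j$, which obeys the stated bound. The expected count is $\lesssim\sum_jp_jJ2^j$, and so is at most one for a small absolute constant $c$.
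\end{proof}

For a given $l$, put $W_x(z)=(1+2^l|z-x|)^{d+1}$ and $\|U\|_x=2^{-ld/2}\|W_xU\|_{L^2}$. Let $(\Omega,\nu)$ be a finite measure space. A family of fields $(U_t)_{t\in\Omega}$ is of \emph{type $(\mathsf s,w)$ at $x$} if $\int\|U_t\|_x^2\,\nu(dt)\lesssim\mathsf s^2$ for all $b$, and each $U_t(z)$ has price $\lesssim w\rho_l(z-x)$.

\begin{lem}\label{lem:pair}
If $U,U'$ are of types $(\mathsf s,w)$ at $x$ and $(\mathsf s',w')$ at $x'$, then for $N\ge2$ the quantity $\int\ip{U_t}{U'_t}\,\nu(dt)$ has price
$$
\lesssim(\log N)^{3/2}\big\{\nu(\Omega)^{1/2}(\mathsf sw'+\mathsf s'w)+N^{-2}\nu(\Omega)ww'\big\}\rho_l(x-x').
$$
\end{lem}

\begin{proof}
Draw $t$ from $\nu/\nu(\Omega)$, and $z$ from the density $\rho_l(z-x)\rho_l(z-x')/\kappa$, where $\kappa\lesssim\rho_l(x-x')$. Estimate $U_t(z)\cdot U_t'(z)$ by Lemma \ref{lem:prod}, and divide by the sampling density. Apart from the factor $(\log N)^3$, the first term of that lemma contributes to the second moment
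$$
\nu(\Omega)\kappa w'^2\iint|U_t(z)|^2\frac{\rho_l(z-x')}{\rho_l(z-x)}\,dz\,\nu(dt)\lesssim\nu(\Omega)w'^2\mathsf s^2\rho_l(x-x')^2,
$$
because the ratio is at most $\rho_l(x-x')2^{-ld}W_x(z)^2$. The second term is symmetric. The third contributes $\lesssim(N^{-2}\nu(\Omega)\kappa ww')^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

Let $P_m$ be a fixed smooth radial cutoff in the variable $2^{-m}\xi$, equal to one for $|\xi|\le2^{m+1}$ and zero for $|\xi|\ge2^{m+2}$. Denote its kernel by $k_m$. For an interval $B=[m_-,m_+]$ put $D_B=P_{m_+}-P_{m_--2}$. We also need $\Gamma_m$ with its coefficient frozen at the point of evaluation:
$$
(K_mU)(z)=\big[Q_m(1+\beta T_m)^{-1}U\big](z)\big|_{\beta=b(z)} .
$$
Note that $K_m=K_mD_B$ for $m\in B$. A multiplier that is smooth and compactly supported in $2^{-m}\xi$ has, by Poisson summation, a kernel bounded by
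\begin{equation}\label{eq:ker}
C_k2^{md}(1+2^m|z-z'|)^{-k}\qquad\text{for every }k .
\end{equation}
This is uniform in $\beta$ for the multipliers used here, so it also holds for the kernel $K_m(z,z')$. Likewise $T_m$ and $(1+T_m\beta)^{\pm1}$ map bumps at $(m,z)$ to bounded multiples of such bumps.

\begin{lem}\label{lem:sq}
For $O_m=\Gamma_m$ and for $O_m=K_m$,
$$
\int_l^\infty\|O_mU\|_x^2\,dm\lesssim\|U\|_x^2,\qquad\Big\|\int_l^\infty O_m^*U_m\,dm\Big\|_x^2\lesssim\int_l^\infty\|U_m\|_x^2\,dm .
$$
Moreover, $\sum_B\|D_BU\|_x^2\lesssim\|U\|_x^2$ for non-overlapping intervals $B\subset[l,\infty)$ whose left endpoints are at least one apart.
\end{lem}

\begin{proof}
Without weights, the first bound for $\Gamma_m$ follows from \eqref{eq:flow} and $\|G_l\|\lesssim1$. The same bound for $P_m-P_{m-2}$, and the bound for the $D_B$, follow from Plancherel's theorem.

Let $W=(1+\eta2^l|\cdot-x|)^{\pm(d+1)}$ with $0<\eta\le1$. Then $|W(z)/W(z')-1|\le(1+\eta2^l|z-z'|)^{d+1}-1$. By Schur's test, an operator $O$ satisfying \eqref{eq:ker} with $m\ge l$ has
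$$
\|WOW^{-1}-O\|\lesssim\eta2^{l-m}.
$$
Integration over scales gives the same bound for $T_m$. Fix $\eta$ small. A Neumann series then gives the bound for $(1+bT_m)^{-1}$, and hence for $\Gamma_m$. Thus $\|W\Gamma_mU\|\le\|\Gamma_mWU\|+C2^{l-m}\|WU\|$, and the unweighted estimate yields the weighted one. The same reasoning applies to $P_m-P_{m-2}$ and to $D_B$.

Finally, $K_m=K_m(P_m-P_{m-2})$, and $WK_mW^{-1}$ is uniformly bounded. So the first bound holds for both $\Gamma_m$ and $K_m$, with either weight $W_x^{\pm1}$. The second follows by duality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(i)]
For constant symmetric matrices $\beta,\beta'$, \eqref{eq:alg} gives
$$
(1+\beta T_m)A_m(1+T_m\beta')=b+\beta T_m\beta'-(b-\beta)G_m(b-\beta').
$$
Let $\zeta'$ be a bump at $(m,z')$, and evaluate $\beta=b(z)$ and $\beta'=b(z')$. Test the identity against $(1+T_m\beta)^{-1}\zeta$ and $(1+T_m\beta')^{-1}\zeta'$. The first two terms on the right are integrals of price $\lesssim(\rho_m*\rho_m)(z-z')$. The third is a bounded multiple of a long task. Hence $\ip\zeta{A_m\zeta'}$ has price $\lesssim\rho_m(z-z')$.

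If $m\le l+3$, then $\psi$ is a bounded multiple of a bump at $(m,x)$, and we are done. Otherwise write $\psi=\int k_m(\cdot-z')\psi(z')dz'$, and use rule 2 with $\rho_m*\rho_l\lesssim\rho_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(ii)]
Put $\Phi_m=\Gamma_m(b-b(x))\psi$. Primes denote the corresponding objects for $(\psi',x')$. By \eqref{eq:flow}, \eqref{eq:mod} and Lemma \ref{lem:sq},
$$
H=\int_l^{l'}\ip{\Phi_m}{\Phi'_m}\,dm,\qquad\int_l^\infty\|\Phi_m\|_x^2\,dm\lesssim l^{-2s}.
$$
Since $|\ip U{U'}|\le\rho_l(x-x')\|U\|_x\|U'\|_{x'}$, the bound on $|H|$ follows.

\emph{Step 1: the scales $l\le m\le l+3$.} By \eqref{eq:alg},
$$
\Phi_m=Q_mA_m(1+T_mb(x))\psi-Q_mb(x)\psi .
$$
By part (i), $\Phi$ is of type $(l^{-s},1)$ on this range. Lemma \ref{lem:pair} with $N=l$ shows that this part of $H$ has price $\lesssim l^{-s}(\log l)^{3/2}\rho_l(x-x')$.

\emph{Step 2: blocks.} Let $N\ge l+3$ and let $I\subset[N,2N]$ be an interval. Divide it into $k$ consecutive blocks of length $\sqrt N$, the last possibly shorter. We shall prove that
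\begin{equation}\label{eq:key}
\int_I\ip{\Phi_m}{\Phi_m'}\,dm\quad\text{has price}\quad\lesssim k^{1/2}N^{-s}(\log N)^{3/2}\rho_l(x-x').
\end{equation}
Let $\tilde b=b-P_{N-3}b$, so that $\|\tilde b\|_\infty\lesssim N^{-s}$. Both $b(x)\psi$ and $(b-\tilde b)\psi$ have spectrum in $\{|\xi|\le2^N\}$. Therefore $\Phi_m=\Gamma_mb\psi=\Gamma_m\tilde b\psi$ on $I$, and
\begin{equation}\label{eq:phi}
\int_I\|\Phi_m\|_x^2\,dm\lesssim N^{-2s}.
\end{equation}
For a block $B=[m_-,m_+]$ put $e=e_B=m_++3$. For $m\in B$ define
$$
V_B=D_BbG_eb\psi,\qquad Y_m=K_mV_B,\qquad X_m=\Phi_m+Y_m,\qquad Z_B=\int_BK_m^*X_m\,dm .
$$
Then
\begin{equation}\label{eq:split}
\int_I\ip{\Phi_m}{\Phi'_m}dm=\int_I\ip{X_m}{X_m'}dm+\int_I\ip{Y_m}{Y_m'}dm-\sum_B\big\{\ip{Z_B}{V_B'}+\ip{V_B}{Z_B'}\big\}.
\end{equation}
Use Lebesgue measure on $I$ for $X$ and $Y$, and counting measure on the blocks for $V$ and $Z$. Steps 3 and 4 establish the following types at $x$:
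\begin{equation}\label{eq:types}
X:\ (N^{-s},N^{-1/4}),\qquad Z:\ (N^{-s},N^{1/4}),\qquad Y\text{ and }V:\ (N^{-2s}\log N,\,1).
\end{equation}

\emph{Step 3: the norms.} The range of $(b-\tilde b)G_e$ has spectrum in $\{|\xi|\ge2^e-2^{N-1}\}$, where $D_B$ vanishes. Also $G_e(b-\tilde b)\psi=0$. Hence $V_B=D_B\tilde bG_e\tilde b\psi$.

List the numbers $e_B$ as $e_1<\dots<e_k$, and let $e_{k+1}=\infty$. For $J=\{i,\dots,j\}$ put $G_J=G_{e_i}-G_{e_{j+1}}$. By \eqref{eq:flow} and Lemma \ref{lem:sq},
$$
\|G_JU\|_x^2\lesssim\int_{e_i}^{e_{j+1}}\|\Gamma_mU\|_x^2\,dm .
$$
Now let $J$ range over the dyadic intervals of integers, intersected with $\{1,\dots,k\}$. Each $G_{e_i}$ is a sum of $\mathcal O(\log N)$ of the $G_J$, and each index lies in $\mathcal O(\log N)$ of the $J$. Cauchy--Schwarz and Lemma \ref{lem:sq} give
$$
\sum_B\|V_B\|_x^2\lesssim\log N\sum_J\sum_B\|D_B\tilde bG_J\tilde b\psi\|_x^2\lesssim N^{-2s}\log N\sum_J\|G_J\tilde b\psi\|_x^2\lesssim N^{-4s}\log^2N .
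$$
The lemma also gives $\int_B\|Y_m\|_x^2dm\lesssim\|V_B\|_x^2$ and $\|Z_B\|_x^2\lesssim\int_B\|X_m\|_x^2dm$. With \eqref{eq:phi}, this proves the first entries in \eqref{eq:types}.

\emph{Step 4: the prices.} We have $V_B=D_BP_e(b-A_e)\psi$. By part (i), $[P_e(b-A_e)\psi](z)$ has price $\lesssim\rho_l(z-x)$. By rule 2 and \eqref{eq:ker}, so do $V_B(z)$ and $Y_m(z)$.

For $X$, use the identity $(1+bT_m)^{-1}=(1+\beta T_m)^{-1}\{1-(b-\beta)G_m\}$ with $\beta=b(z)$. Since $K_m\beta G_e=0$ by disjointness of spectra,
$$
X_m(z)=(K_mb\psi)(z)-\big[K_m(b-\beta)(G_m-G_e)b\psi\big](z).
$$
The first term equals $\int K_m(z,z')(b(z')-b(z))\psi(z')dz'$. By \eqref{eq:mod} it has price $\lesssim N^{-s}\rho_l(z-x)$. In the second term, use $P_{m-2}\psi=\psi$ to substitute
$$
b\psi=\int(b-b(z'))\,k_{m-2}(\cdot-z')\psi(z')\,dz'+P_{m-2}(b\psi).
$$
The last field is annihilated by $G_m-G_e$. The rows of $K_m(z,\cdot)$ are bounded multiples of bumps at $(m,z)$, and $e-m\le\sqrt N+3\le2\sqrt m$. The second term is therefore an integral over $z'$ of short tasks, with price $\lesssim m^{-1/4}(\rho_m*\rho_l)(z-x)$.

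Thus $X_m(z)$ has price $\lesssim N^{-1/4}\rho_l(z-x)$. Integrating over a block, $Z_B(z)$ has price $\lesssim N^{1/4}\rho_l(z-x)$. This proves \eqref{eq:types}.

\emph{Step 5: conclusion.} Apply Lemma \ref{lem:pair} to each term of \eqref{eq:split}, using $|I|\le\min\{k\sqrt N,N\}$. Apart from the factor $(\log N)^{3/2}\rho_l(x-x')$, the price is
$$
\lesssim(k\sqrt N)^{1/2}\big(N^{-s-1/4}+N^{-2s}\log N\big)+k^{1/2}\big(N^{-s}+N^{1/4-2s}\log N\big)+N^{-1}\lesssim k^{1/2}N^{-s},
$$
because $s>1/4$. This proves \eqref{eq:key}.

A short task needs at most one interval, with $N=l+3$ and $k\le2$. For a long task, sum \eqref{eq:key} over $I=[N,2N]$ with $N=2^j(l+3)$, $j\ge0$, and $k\le\sqrt N+1$. Adding Step 1, the price is $\lesssim l^{1/4-s}(\log l)^{3/2}\tau$ in both cases.
\end{proof}

\subsection{Adaptive Testing on a Tree}\label{app:tree}

Let $N$ be even and $\sigma=\pm1$. Consider the binary tree with leaves $\{\pm1\}^N$. Attach independent centred Gaussian variables to the root, to each leaf and to each edge. The root and the leaves have variance one. An edge from depth $k-1$ to depth $k$ has variance
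$$
r_k^\sigma=\{1+\sigma(-1)^k/2\}/N .
$$
Let $Y(w)$ be the sum along the path to the leaf $w$, both ends included, and write $\bbP_\sigma$ and $\Sigma_\sigma$ for the law and covariance of $Y$. Two leaves whose last common ancestor has depth $k<N$ have covariance $t_k^\sigma=1+\sum_{i\le k}r_i^\sigma$. The variance is $t_N^\sigma:=3$. So $\Sigma_+-\Sigma_-$ has zero diagonal and entries bounded by $1/N$.

\begin{lem}\label{lem:tree}
If an adaptive randomized rule reads at most $n$ leaves, where $2\le n\le N$, then the laws of its transcript under $\bbP_+$ and $\bbP_-$ are at total variation distance $\lesssim(n\log^3N/N)^{1/2}$.
\end{lem}

\begin{proof}
We may assume that the rule is deterministic and reads distinct leaves. At a given time, let $\mathsf R$ be the set of leaves already read. For an edge $e$, let $1_e$ indicate the leaves of $\mathsf R$ below $e$. For a vector $h$ indexed by leaves, write $h(e)$ for its sum over the leaves below $e$. Put
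$$
\alpha=(\Sigma_+|_{\mathsf R})^{-1}Y|_{\mathsf R},\qquad\kappa_e=1_e^\intercal(\Sigma_+|_{\mathsf R})^{-1}1_e .
$$
If $1_e\ne0$, then $1/3\le\kappa_e\le n$.

\emph{Step 1: a bound that survives adaptivity.} For real $h$, the process $\exp\{h\alpha(e)-h^2\kappa_e/2\}$ is the likelihood ratio for shifting the mean by $h$ below $e$. It is a $\bbP_+$-martingale, equal to one until a leaf below $e$ is read. By the maximal inequality, it ever exceeds $N^5$ with probability at most $N^{-5}\bbP_+(\text{a leaf below $e$ is read})$. At most $nN$ edges have a leaf read below them. Take a union bound over $e$ and over $h=\pm2^j$ with $|j|\le\log_2N$. Choosing $|h|$ near $(\log N/\kappa_e)^{1/2}$ shows that, with $\bbP_+$-probability $1-\mathcal O(1/N)$,
\begin{equation}\label{eq:good}
|\alpha(e)|\le C(\kappa_e\log N)^{1/2}\quad\text{for all edges and all times.}
\end{equation}

\emph{Step 2: prediction as an electric current.} Let $x$ be the next leaf. Under $\bbP_\sigma$, its conditional law is Gaussian with some mean $m_\sigma$ and variance $s_\sigma^2\in[1,3]$. Write $m_-=\sum_{w\in\mathsf R}\lambda_wY(w)$ and $\vartheta=\delta_x-\lambda$. The normal equations give $\vartheta^\intercal\Sigma_-\alpha=0$, while $\vartheta^\intercal\Sigma_+\alpha=m_+-m_-$. Group pairs of leaves by their last common ancestor. With $e'$ the sibling edge of $e$, this gives
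\begin{equation}\label{eq:mean}
|m_+-m_-|=|\vartheta^\intercal(\Sigma_+-\Sigma_-)\alpha|\le N^{-1}\sum_e|\vartheta(e')||\alpha(e)| .
\end{equation}

Give the edges the resistances $r_k^-$, and join the root and each leaf of $\mathsf R$ to the ground by a unit resistor. The Laplacian of this network is the conditional precision matrix, under $\bbP_-$, of the path sums without the leaf noise. Inject a unit current at $x$, and let $v>0$ be the potential. Then $v(x)\le2$, and $\lambda_w=v(w)$ is the current that leaves at $w$. All currents flow away from $x$, and $|\vartheta(e)|$ is the current $J_e$ through $e$.

In particular $\|\vartheta\|_1\le2$, and the same holds for the predictor under $\bbP_+$. Since $s_\sigma^2$ is the minimum over $\lambda$ of $(\delta_x-\lambda)^\intercal\Sigma_\sigma(\delta_x-\lambda)$, we obtain $|s_+^2-s_-^2|\le4/N$.

\emph{Step 3: three network estimates.} Suppose that $x$ is not below $e$, and let $o$ be the upper end of $e$. By the Dirichlet principle, $1_e^\intercal(\Sigma_-|_{\mathsf R})^{-1}1_e$ is the least energy of a potential equal to one at the ground terminals below $e$ and zero at the other terminals. The potential equal to $1-v/v(o)$ below $e$, and zero elsewhere, has energy $J_e/v(o)$. Since $\Sigma_+\ge\Sigma_-/3$,
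\begin{equation}\label{eq:kappa}
\kappa_e\le3J_e/v(o).
\end{equation}
At each non-leaf vertex $o$, the incoming current splits into two currents $J_1(o),J_2(o)$. At the root, one of these goes to the ground. The exit distribution is supported on at most $n$ terminals, so its entropy is at most $\log n$. The chain rule for entropy gives
\begin{equation}\label{eq:ent}
\sum_o\min\{J_1,J_2\}\le\log n .
\end{equation}
Next orient each tree edge $e=(o,o')$ along the current, and let $r_e$ be its resistance. Ohm's law and conservation of current give
$$
\sum_e\frac{r_eJ_e^2}{v(o)}\le\sum_eJ_e\log\frac{v(o)}{v(o')}=\log v(x)-\sum_{w\text{ grounded}}v(w)\log v(w)\le\log(2n).
$$
We have $r_e\ge1/(2N)$, and the ground resistor at the root has $J^2/v\le1$. Therefore
\begin{equation}\label{eq:energy}
\sum_o(J_1^2+J_2^2)/v(o)\lesssim N\log N .
\end{equation}

\emph{Step 4: conclusion.} Consider the contribution of the two child edges of $o$ to $\sum_e|\vartheta(e')|\kappa_e^{1/2}$. If $o$ is not an ancestor of $x$, then by \eqref{eq:kappa} it is
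$$
\lesssim\max\{J_1,J_2\}\big(\min\{J_1,J_2\}/v(o)\big)^{1/2}.
$$
If $o$ is an ancestor, let $J_1$ be the current into the child that does not lead to $x$. The contribution is then at most $J_2(3J_1/v(o))^{1/2}+2J_1\sqrt n$, and these currents $J_1$ sum to at most one over the ancestors. By Cauchy--Schwarz, \eqref{eq:ent} and \eqref{eq:energy}, the whole sum is $\lesssim\sqrt N\log N$.

While \eqref{eq:good} holds, \eqref{eq:mean} now gives $|m_+-m_-|^2\lesssim\log^3N/N$. Stop the rule when the inequality in \eqref{eq:good} first fails, which is determined by the transcript. The stopped transcripts have Kullback--Leibler divergence $\lesssim n\log^3N/N$. Pinsker's inequality and the bound $\mathcal O(1/N)$ on the $\bbP_+$-probability of stopping finish the proof.
\end{proof}

\subsection{From the Tree to a Coefficient}\label{app:lam}

Put $h(w_0,\dots,w_N)=w_0\sin Y(w_1,\dots,w_N)$. For fixed $Y$ and independent uniform signs $w_k$, let $h=\sum_{k=0}^Nd_k$ be the decomposition into martingale differences. Thus $d_k=w_kh_k(w_0,\dots,w_{k-1})$ with $|h_k|\le1$. For $i=0,1$, let $R_i(Y)$ be the sum of the mean squares of the $d_k$ with $k\equiv i\pmod2$. Then $R_0+R_1\le1$.

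The functions $p_0,q_0$ are $C^1$ in $D$. Under (A2) there is a point where neither gradient vanishes. The symmetric part of $\nabla p_0\otimes\nabla q_0$ there has the distinct eigenvalues $(\nabla p_0\cdot\nabla q_0\pm|\nabla p_0||\nabla q_0|)/2$. Take corresponding orthonormal eigenvectors $\mathbf e_0,\mathbf e_1$, with directional derivatives $\partial_0,\partial_1$. Choose $\chi\in C_c^\infty(D;[0,1])$ near that point such that
\begin{equation}\label{eq:nd}
\int\chi^2\,\partial_0p_0\,\partial_0q_0\ne\int\chi^2\,\partial_1p_0\,\partial_1q_0 .
\end{equation}

Let $L=N^4$ and $w_k(x)=(-1)^{\lfloor L^{k+1}x\cdot\mathbf e_{k\bmod2}\rfloor}$. These functions have period $2/L$ in the directions $\mathbf e_0,\mathbf e_1$, and over a period they are independent uniform signs. Through them we regard $h,d_k,h_k$ as functions of $x$. They are constant on the cells of the grid of width $L^{-N-1}$ in these two directions. Set
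$$
\Psi(x)=h(x)\min\{1,L^{N+2}\operatorname{dist}(x,\text{cell boundaries})\}.
$$
This periodic function has mean zero and Lipschitz constant at most $L^{N+2}$. In $D$ it equals $h$ outside a set of measure $\mathcal O(1/L)$.

\begin{lem}\label{lem:lam}
Assume (A2), let $0<s\le1/4$ and put $\delta=(N\log^2N)^{-s}$. There are $\eta>0$ and bounded continuous functionals $\Lambda_0,\Lambda_1$ on $\{\|\phi\|_\infty\le\eta\}$, with $\Lambda_1-\Lambda_0$ of one sign and bounded away from zero, such that
$$
E[\phi+\delta\chi\Psi]=E[\phi]+\delta^2\{\Lambda_0(\phi)R_0+\Lambda_1(\phi)R_1+o(1)\}\qquad(N\to\infty).
$$
This is uniform in $Y$, and in $\phi$ with $\|\phi\|_\infty\le\eta$ and any fixed bound on the Lipschitz constant. Moreover, $\bbE_-[R_0+R_1]=\bbE_+[R_0+R_1]$, and $\bbE_-R_1-\bbE_+R_1$ has a positive limit.
\end{lem}

\begin{proof}
Constants here may depend on the Lipschitz bound. Let $a=1+u\phi$, and let $p,q_j$ be the solutions with coefficient $a$ and sources $f,g_j$. For $U\in L^2(D;\bbR^d)$ put $\mathcal SU=\nabla v$, where $v\in H_0^1(D)$ solves $\nabla\cdot(a\nabla v-U)=0$. By the Neumann series, adding $u\delta\chi\Psi$ to $a$ changes $\cG_j(u)$ by
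$$
-u\delta\int\Psi\chi\nabla p\cdot\nabla q_j+u^2\delta^2\ip{\Psi\chi\nabla q_j}{\mathcal S(\Psi\chi\nabla p)}+\mathcal O(\delta^3).
$$
Interior $H^2$ regularity bounds $\chi\nabla p\cdot\nabla q_j$ in $W^{1,1}$. Since $\Psi$ has period $2/L$ and mean zero, the linear term is $\mathcal O(\delta/L)=o(\delta^2)$.

Let $U$ be a Lipschitz field with compact support in $D$, and let $\mathbf e=\mathbf e_{k\bmod2}$. We claim that, uniformly in $k$,
\begin{equation}\label{eq:lam}
\mathcal S(d_kU)=d_k\,a^{-1}(U\cdot\mathbf e)\mathbf e+\mathcal O(L^{-1/3})\quad\text{in }L^2 .
\end{equation}
The function $h_k$ is constant on cells of width $L^{-k}$. Cutting it off near their boundaries gives a function $\tilde h$ with Lipschitz constant $L^{k+2/3}$ and $\|\tilde h-h_k\|_{L^2}\lesssim L^{-1/3}$. Let $\varpi$ be a primitive of $w_k$ in the variable $x\cdot\mathbf e$, with $|\varpi|\le L^{-k-1}$. Then
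$$
w_k\tilde hU=a\nabla\big(\varpi\tilde h\,a^{-1}U\cdot\mathbf e\big)+\nabla\cdot\big\{\varpi\tilde h(U\otimes\mathbf e-\mathbf e\otimes U)\big\}+\mathcal O(L^{-1/3}).
$$
The operator $\mathcal S$ maps $a\nabla v$ to $\nabla v$ for $v\in H_0^1$. It annihilates the second term, which is divergence free. This proves \eqref{eq:lam}.

Now sum over $k$ and average over periods, using the orthogonality of the $d_k$. For two such fields $U,U'$,
$$
\ip{\Psi U'}{\mathcal S(\Psi U)}=\sum_{i=0,1}R_i\int a^{-1}(U\cdot\mathbf e_i)(U'\cdot\mathbf e_i)+\mathcal O(NL^{-1/3}),
$$
and $NL^{-1/3}\to0$. Both bilinear forms are uniformly bounded on $L^2$, and $\chi\nabla p,\chi\nabla q_j$ are bounded in $H^1$. By mollification the formula extends to these fields, with a uniform error $o(1)$. Hence $\cG_j(u)$ changes by
$$
u^2\delta^2\sum_{i=0,1}R_i\int a^{-1}\chi^2\,\partial_ip\,\partial_iq_j+o(\delta^2).
$$
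Since $E_\theta$ is a smooth functional of $\cG\in L^\infty(\pi)$, the expansion follows, with $\Lambda_i$ continuous in the supremum norm. At $\phi=0$ the map $\cG$ is constant in $u$, so the derivative of $E_\theta$ in a direction $\dot\cG$ is $-(\cG-y)\cdot\pi(\dot\cG)$. Thus $\Lambda_i(0)=-\frac13\int\chi^2\partial_ip_0\,\partial_iq_0$. By \eqref{eq:nd}, any small enough $\eta$ will do.

It remains to compute the means. Centred jointly Gaussian variables of variance $3$ and covariance $t$ satisfy $\bbE[\sin Y\sin Y']=c(t):=e^{-3}\sinh t$. So $\bbE_\sigma[R_0+R_1]=c(3)$ for both signs. Put $\Delta_i=c(t_i^\sigma)-c(t_{i-1}^\sigma)$. Then
$$
\bbE_\sigma[\sin Y(w)\sin Y(w')]=c(1)+\sum_{i=1}^N\Delta_i\,\mathbf 1\{w,w'\text{ share their first $i$ letters}\}.
$$
For $k\ge1$, the expected mean square of $d_k$ is therefore $\sum_{i\ge k}2^{k-i-1}\Delta_i$. The coefficient of $\Delta_i$ in $\bbE_\sigma R_1$ is thus $2/3+\mathcal O(2^{-i})$ for odd $i$, and $1/3+\mathcal O(2^{-i})$ for even $i$. Also $\Delta_i=c'(1+i/N)r_i^\sigma+\mathcal O(N^{-2})$, apart from a term $c(3)-c(2)$ at $i=N$ that does not depend on $\sigma$. Since $r_i^--r_i^+=(-1)^{i+1}/N$,
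$$
\bbE_-R_1-\bbE_+R_1\longrightarrow\{c(2)-c(1)\}/6>0 .\qedhere
$$
\end{proof}

\end{document}
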